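# Delayed strong detectability of discrete-event systems via longest walks

Claude

*Autonomous unpublished manuscript*

**Abstract** A discrete-event system is $K$-delayed strongly detectable if, after a bounded transient, its state at any instant can be recovered from the outputs seen so far together with the next $K$ outputs. Zhang and Giua proved that this property can be verified in polynomial time for every finite-state automaton, even one with deadlocks or unobservable cycles. We give a shorter proof. In a graph of pairs of states, each pair receives two numbers, the lengths of the longest walks entering and leaving it. Detectability is read off these numbers, and they are computed by repeatedly deleting sinks. The same argument yields the least admissible $K$ and decides $(k_1,k_2)$-detectability, for both infinite and finite output sequences. With a known sparse product construction, these tests take time cubic in the number of states, linear in the number of events, and independent of the delays. We also verify $(k_1,k_2)$-D-detectability, in cubic time for finite output sequences and in quartic time for infinite ones.

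**Keywords** Discrete-event system · Finite-state automaton · Delayed strong detectability · Verification · Longest walk

## 1 Introduction

*Detectability* asks whether the outputs of a partially observed system eventually reveal its state. For discrete-event systems modeled by *finite-state automata* (FSAs), Shu, Lin and Ying [10] introduced *strong detectability*: along every output sequence, the current state is known after a bounded number of observations. This property can be verified in polynomial time [8], and its verification is NL-complete [7]. These results assume that the automaton has no deadlock and no reachable unobservable cycle.

An observer who is willing to wait can do better. Take the following example from [12], with initial state $s_0$:
$$s_0\xrightarrow{a}s_1,\qquad s_1\xrightarrow{b}s_0,\qquad s_1\xrightarrow{b}s_2 .$$
After each $b$ the state may be $s_0$ or $s_2$, but the next $a$ shows that it was $s_0$. Shu and Lin [9] formalized this as *$(k_1,k_2)$-detectability*, where $k_1$ is the transient and $k_2$ the delay, and verified it in polynomial time under the two assumptions above.

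Zhang and Giua [12] (see also [13, 15]) left the transient unspecified, which gives *$K$-delayed strong detectability*. Their main theorem states that this property can be verified in polynomial time for all FSAs. In the notation of Section 2, their bound is
$$O\Big((K+3)\big(|X|^3|T_\epsilon|+|X|^4\textstyle\sum_{a\in\Sigma}|\ell^{-1}(a)|^2\big)\Big).$$
Their proof builds a concurrent composition and then its observation automaton. A pumping argument describes a violation as a cycle, followed by an ambiguous pair of states, $K$ further observations, and a path to a second cycle. A six-step procedure searches for this pattern using strongly connected components and $K$ backward passes. The case $K=0$ is presented along the same lines in [14]. All comparisons below refer to the text of [12].

This paper contributes the following.

1. We prove that theorem for all FSAs from one lemma on deleting sinks and one equivalence that follows from the definitions (Section 3). The proof needs no cycle pattern, pumping, strongly connected components or observation automaton. It gives the bound $O(|X|^3|T_\epsilon|+|X|^4|T_o|)$, which is at most the bound above and does not involve $K$. The least delay and the upper bound $|X|^2$ on it follow immediately.
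2. We apply the same argument to the other detectability notions of [12]. We lower the time to $O(|X|^3|T|)$ for all of them except $\omega$-$(k_1,k_2)$-D-detectability. For that notion the test of [12] misses some violations, and we give a corrected quartic test (Section 4).

The ingredients are not new. The closest earlier work is that of De Santis and Di Benedetto [2], whose framework includes $(k_1,k_2)$-detectability. For machines without deadlocks or silent cycles, they compute the $k$-forward and $k$-backward indistinguishable pairs by fixed-point recursions. These sets correspond to the superlevel sets of our two numbers. What we add is that no assumption is needed once a step means "one observed label" and one component of the pair is confined to states with an infinite output. Those states are found by the same lemma as the two numbers.

Our pair graph is a form of the concurrent composition [12], with unobservable transitions eliminated first, as in the twin plant [5]. Splitting a delayed estimate into a past and a future also underlies the two-observer test described in [11]. Reading a delay off a longest path in a graph of pairs goes back at least to Even [3], and the deletion procedure is Kahn's topological sorting [6]. The sparse product of Section 4 is due to Chistikov and Rino [1].

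Section 2 fixes notation and proves the lemma. Section 5 records a consequence for synthesis, and Section 6 concludes.

## 2 Preliminaries

An FSA $\mathcal S=(X,T,X_0,\to,\Sigma,\ell)$ has finite sets $X$ of states, $T$ of events and $\Sigma$ of labels, initial states $X_0\subset X$, transitions $\to\ \subset X\times T\times X$, and a labeling $\ell:T\to\Sigma\cup\{\epsilon\}$, where $\epsilon$ is the empty word. The events labeled $\epsilon$ form the set $T_\epsilon$, and the others form $T_o$. In time bounds we ignore the trivial case $T=\emptyset$ and discard unused labels, so that $|\Sigma|\le|T_o|$. The set $\mathbb N$ contains $0$, and $w\sqsubset\sigma$ means that $w$ is a prefix of $\sigma$.

A *run* is a finite (possibly empty) or infinite sequence of consecutive transitions. Its *label* is the concatenation of the labels of its events. For $w\in\Sigma^*$, write $x\overset{w}{\Rightarrow}y$ if some run from $x$ to $y$ has label $w$. Cutting and joining runs shows that, for all $u,v\in\Sigma^*$,
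$$x\overset{uv}{\Rightarrow}z\quad\text{if and only if}\quad x\overset{u}{\Rightarrow}y\overset{v}{\Rightarrow}z\ \text{ for some }y.\tag{1}$$

The current and delayed state estimates are
$$\mathcal M(u)=\{x\mid x_0\overset{u}{\Rightarrow}x\text{ for some }x_0\in X_0\},$$
$$\mathcal M(u,v)=\{x\in\mathcal M(u)\mid x\overset{v}{\Rightarrow}z\text{ for some }z\in X\}.$$
The language $\mathcal L(\mathcal S)$ consists of the words $u$ with $\mathcal M(u)\neq\emptyset$. The $\omega$-language $\mathcal L^\omega(\mathcal S)$ consists of the infinite labels of runs starting in $X_0$.

The relation $\overset{\epsilon}{\Rightarrow}$ is the reflexive and transitive closure of the unobservable transitions. For $a\in\Sigma$, the relation $\overset{a}{\Rightarrow}$ is obtained by composing the transitions labeled $a$ with $\overset{\epsilon}{\Rightarrow}$ on both sides. This is the usual elimination of $\epsilon$-transitions [4]. It takes one transitive closure and $2|\Sigma|$ Boolean matrix products, hence time $O(|X|^3|T|)$.

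Graphs are finite and directed, and may have loops and parallel edges. A walk may repeat vertices, and its length is its number of edges. For a vertex $p$, define two elements of $\mathbb N\cup\{\infty\}$:
$$\operatorname{past}(p)=\sup\{\text{lengths of walks ending at }p\},$$
$$\operatorname{fut}(p)=\sup\{\text{lengths of walks starting at }p\}.$$

**Lemma 1** *In a graph with vertex set $V$, the functions $\operatorname{past}$ and $\operatorname{fut}$ can be computed in time linear in the size of the graph, and their finite values are less than $|V|$. Moreover, $\operatorname{fut}(p)=\infty$ if and only if an infinite walk starts at $p$.*

*Proof* Let $V_k=\{p\mid\operatorname{fut}(p)\ge k\}$. Then $V_0=V$, and $V_{k+1}$ consists of the vertices of $V_k$ that have an edge into $V_k$. In rounds $k=0,1,\dots$, simultaneously delete all *sinks* (vertices without outgoing edges) of the remaining graph. Round $k$ then deletes exactly the vertices with $\operatorname{fut}=k$. Stop when there is no sink, which happens after at most $|V|$ rounds. Every surviving vertex has a surviving successor, so it starts an infinite walk.

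To run this in linear time, keep the current out-degree of each vertex. When a vertex is deleted, decrement the counter at the tail of each edge entering it. The vertices whose counters reach zero form the next round, and each edge is handled at most once. For $\operatorname{past}$, reverse all edges. ∎

## 3 Polynomial-time verification algorithms

Fix $K\in\mathbb N$. The two notions to be verified are those of [12].

**Definition 1** An FSA $\mathcal S$ is *$\omega$-$K$-delayed strongly detectable* if, for some $k\in\mathbb N$,
$$(\forall\sigma\in\mathcal L^\omega(\mathcal S))(\forall uv\sqsubset\sigma)\ \big[(|u|\ge k\ \wedge\ |v|\ge K)\implies|\mathcal M(u,v)|=1\big].\tag{2}$$

**Definition 2** An FSA $\mathcal S$ is *$\ast$-$K$-delayed strongly detectable* if the same holds with $\mathcal L(\mathcal S)$ in place of $\mathcal L^\omega(\mathcal S)$.

Let $Z\subset X$. On the set $Z\times X$, draw an edge labeled $a\in\Sigma$ from $(x,y)$ to $(x',y')$ whenever $x\overset{a}{\Rightarrow}x'$ and $y\overset{a}{\Rightarrow}y'$. Call a pair *initial* if both components lie in $\mathcal M(\epsilon)$, and *off-diagonal* if they differ. The *pair graph* $H(Z)$ is the part of this graph reachable from the initial pairs, these included.

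### 3.1 Verifying $\omega$-$K$-delayed strong detectability

Let $X_\omega$ be the set of states at which some run with an infinite label starts.

**Theorem 1** *An arbitrary FSA is $\omega$-$K$-delayed strongly detectable if and only if, in $H(X_\omega)$,*
$$\operatorname{fut}(p)<K\quad\text{for every off-diagonal vertex }p\text{ with }\operatorname{past}(p)=\infty.\tag{3}$$
*This can be verified in time $O(|X|^3|T_\epsilon|+|X|^4|T_o|)$, whatever the value of $K$.*

*Proof* By its definition, the set $Z=X_\omega$ has two properties:

- (a) if $x\overset{w}{\Rightarrow}z$ and $z\in Z$, then $x\in Z$;
- (b) a word $w$ is a prefix of a member of $\mathcal L^\omega(\mathcal S)$ if and only if $\mathcal M(w)\cap Z\ne\emptyset$.

We claim that, for every $k\in\mathbb N$,
$$\text{(2) fails}\iff\text{some off-diagonal vertex }p\text{ has }\operatorname{past}(p)\ge k\text{ and }\operatorname{fut}(p)\ge K.\tag{4}$$

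Suppose that $u,v$ violate (2). By (b) and (1), there are $x\in\mathcal M(u)$ and $z\in Z$ with $x\overset{v}{\Rightarrow}z$. The set $\mathcal M(u,v)$ contains $x$ and is not a singleton, so it contains some $y\neq x$. We thus have two runs from $X_0$ with label $uv$ that are at $x$ and $y$, respectively, after $u$. The first ends at $z$, so it stays in $Z$ by (a). Cut both runs into steps of one label each, using (1). Together they form a walk in $H(Z)$ that goes from an initial pair to $(x,y)$ in $|u|\ge k$ edges and continues for $|v|\ge K$ edges. (If $u=\epsilon$, then $(x,y)$ is itself initial.)

Conversely, let $p=(x,y)$ be as in (4). Take a walk of length at least $k$ ending at $p$. Its first vertex is reachable, so the walk can be extended backward to an initial pair. Let $u$ be the label of the extended walk. Take also a walk of length $K$ from $p$, with label $v$ and last vertex $(z,z')$. Then $x$ and $y$ are distinct elements of $\mathcal M(u,v)$, and $z\in\mathcal M(uv)\cap Z$. By (b), the words $u,v$ violate (2). This proves (4).

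If (3) fails, then (4) shows that (2) fails for every $k$. If (3) holds, then (4) shows that (2) holds for $k=|X|^2$, because finite values of $\operatorname{past}$ are less than $|X|^2$.

It remains to bound the time. Compute the relations $\overset{\epsilon}{\Rightarrow}$ and $\overset{a}{\Rightarrow}$ as in Section 2. In the graph on $X$ whose edges are the steps $x\overset{a}{\Rightarrow}x'$ with $a\in\Sigma$, a state starts an infinite walk exactly when it lies in $X_\omega$. So Lemma 1 gives $X_\omega$. The graph $H(X_\omega)$ is then built in time $O(|X|^2+|X|^4|\Sigma|)$, and Lemma 1 gives $\operatorname{past}$ and $\operatorname{fut}$ within the same bound. ∎

**Example 1** For the FSA of Section 1 we have $X_\omega=\{s_0,s_1\}$, and $H(X_\omega)$ is
$$(s_0,s_0)\rightleftarrows(s_1,s_1)\to(s_0,s_2).$$
Its only off-diagonal vertex has $\operatorname{past}=\infty$ and $\operatorname{fut}=0$. Hence the FSA is $\omega$-$K$-delayed strongly detectable exactly when $K\ge1$.

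The following corollary contains the bounds of [12, Corollary 1 and Proposition 1].

**Corollary 1** *Let $K_{\min}$ be the maximum of $1+\operatorname{fut}(p)$ over the off-diagonal vertices of $H(X_\omega)$ with $\operatorname{past}(p)=\infty$, or $0$ if there are none. The FSA is $\omega$-$K$-delayed strongly detectable if and only if $K\ge K_{\min}$. In that case $K_{\min}\le|X|^2$, and one may take $k=|X|^2$ in Definition 1.*

*Proof* The equivalence restates (3). Finite values of $\operatorname{fut}$ are less than $|X|^2$ by Lemma 1, and the choice of $k$ was made in the proof of Theorem 1. ∎

### 3.2 Verifying $\ast$-$K$-delayed strong detectability

**Theorem 2** *Theorem 1 and Corollary 1 hold for $\ast$-$K$-delayed strong detectability, with $H(X)$ in place of $H(X_\omega)$.*

*Proof* The proof of (4) used only (a) and (b). For $Z=X$, property (a) is trivial, and (b) holds for $\mathcal L(\mathcal S)$ because this language is closed under prefixes. ∎

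**Example 2** Consider the FSA with initial state $s_0$ and transitions $s_0\xrightarrow{a}s_0$, $s_0\xrightarrow{b}s_1$, $s_0\xrightarrow{b}s_2$. The graph $H(X_\omega)$ has the single vertex $(s_0,s_0)$, so the least delay for infinite output sequences is $0$. In $H(X)$, the off-diagonal vertices $(s_1,s_2)$ and $(s_2,s_1)$ have $\operatorname{past}=\infty$ and $\operatorname{fut}=0$. So the least delay for finite output sequences is $1$.

## 4 Application to $(k_1,k_2)$-detectability and $(k_1,k_2)$-D-detectability

Fix $k_1,k_2\in\mathbb N$ and a specification $X_{\rm spec}\subset X\times X$. The next notions come from [9, 12].

**Definition 3** An FSA is *$\omega$-$(k_1,k_2)$-detectable* if (2) holds with $k=k_1$ and $K=k_2$. It is *$\omega$-$(k_1,k_2)$-D-detectable* if the same holds with the conclusion $|\mathcal M(u,v)|=1$ replaced by
$$(\mathcal M(u,v)\times\mathcal M(u,v))\cap X_{\rm spec}=\emptyset .$$
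The $\ast$-versions use $\mathcal L(\mathcal S)$ in place of $\mathcal L^\omega(\mathcal S)$.

We need triples as well as pairs. For $r\in\{2,3\}$, define $H_r(Z)$ on $Z\times X^{r-1}$ in the same way as $H(Z)=H_2(Z)$. All components take a step $\overset{a}{\Rightarrow}$ with a common label $a$, and we keep the part reachable from the tuples whose components all lie in $\mathcal M(\epsilon)$. Moving the components one at a time, as in the nodding product of [1], saves time.

**Lemma 2** *Given $Z$, the vertices of $H_r(Z)$ and their values of $\operatorname{past}$ and $\operatorname{fut}$ can be computed in time $O(|X|^3|T|+|X|^{r+1}|T_o|)$.*

*Proof* To the tuples $q\in Z\times X^{r-1}$ add auxiliary vertices $(q,a,i)$, where $a\in\Sigma$ and $0<i<r$. Let both $(q,a,0)$ and $(q,a,r)$ stand for $q$. For $1\le i\le r$, draw an edge from $(q,a,i-1)$ to $(q',a,i)$ if $q_i\overset{a}{\Rightarrow}q_i'$ and $q_j=q_j'$ for all $j\neq i$. There are at most $r|\Sigma||X|^{r+1}$ edges.

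A walk in this graph visits a tuple at every $r$-th step, and at no other step. Two tuples are joined by a walk of length $r$ exactly when they are joined by an edge in the original construction. Hence the same tuples are reachable in both graphs. Apply Lemma 1 to the reachable part of the new graph. Dividing its values at the tuples by $r$ and rounding down, with $\infty$ unchanged, gives the values in $H_r(Z)$. ∎

### 4.1 Verifying $(k_1,k_2)$-detectability

**Theorem 3** *For an arbitrary FSA, the $\omega$- and $\ast$-versions of $(k_1,k_2)$-detectability and of $K$-delayed strong detectability can be verified in time $O(|X|^3|T|)$. The least delay $K_{\min}$ can be computed in the same time.*

*Proof* The set $X_\omega$ is found in time $O(|X|^3|T|)$, as in the proof of Theorem 1. Apply Lemma 2 with $r=2$ and $Z=X_\omega$ or $Z=X$. Then use (4) with $k=k_1$ and $K=k_2$, condition (3), or Corollary 1, respectively. ∎

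### 4.2 Verifying $(k_1,k_2)$-D-detectability

**Theorem 4** *Let $\mathcal S$ be an arbitrary FSA.*

1. *It fails to be $\omega$-$(k_1,k_2)$-D-detectable if and only if some vertex $p=(z,x,y)$ of $H_3(X_\omega)$ with $(x,y)\in X_{\rm spec}$ has $\operatorname{past}(p)\ge k_1$ and $\operatorname{fut}(p)\ge k_2$. This can be verified in time $O(|X|^3|T_\epsilon|+|X|^4|T_o|)$.*
2. *It fails to be $\ast$-$(k_1,k_2)$-D-detectable if and only if some vertex $p\in X_{\rm spec}$ of $H(X)$ satisfies the same two inequalities. This can be verified in time $O(|X|^3|T|)$.*

*Proof* Suppose that $u,v$ violate the $\omega$-version. Then some $(x,y)\in X_{\rm spec}$ has both components in $\mathcal M(u,v)$. By (b) and (1), there are also $z\in\mathcal M(u)$ and $z'\in X_\omega$ with $z\overset{v}{\Rightarrow}z'$. As in the proof of (4), the three runs through $z$, $x$ and $y$ form a walk in $H_3(X_\omega)$. This walk reaches $(z,x,y)$ after $|u|\ge k_1$ edges and continues for $|v|\ge k_2$ edges.

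Conversely, a vertex as in part 1 lies on a walk from an initial triple, with labels $u$ before it and $v$ after it, where $|u|\ge k_1$ and $|v|\ge k_2$. The last two components show that $x,y\in\mathcal M(u,v)$. By (b), the first component shows that $uv$ is a prefix of a member of $\mathcal L^\omega(\mathcal S)$.

For the $\ast$-version, omit the first component, since $\mathcal M(u,v)\ne\emptyset$ already implies $uv\in\mathcal L(\mathcal S)$. Both time bounds follow from Lemma 2. ∎

**Remark 1** The extra component is used because the run that produces the infinite output may avoid both states of the specified pair. Take initial state $s_0$, transitions $s_0\xrightarrow{a}s_i$ for $i=0,1,2$, and $X_{\rm spec}=\{(s_1,s_2)\}$. Then $a^\omega\in\mathcal L^\omega(\mathcal S)$ and $\mathcal M(a,\epsilon)=\{s_0,s_1,s_2\}$, so this FSA is not $\omega$-$(1,0)$-D-detectable. The test in the proof of [12, Theorem 4] requires a cycle reachable from $s_1$ or $s_2$, and so misses this violation. The statement of that theorem remains true by part 1 above.

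## 5 Polynomial-time synthesis

Let $C$ be a set of controllable transitions, and fix any notion from Definitions 1–3. Call $D\subset C$ a *solution* if deleting the transitions in $D$ leaves a detectable FSA. As in [12], nothing else is required of the remaining behavior.

**Corollary 2** *With at most $|C|+1$ verifications, one can decide whether a solution exists and, if so, find one that is minimal under inclusion.*

*Proof* In (2) the set $\mathcal M(u,v)$ is never empty, so its conclusion may be read as $|\mathcal M(u,v)|\le1$. Deleting transitions can only shrink the languages and the estimates. Hence, for each notion, every subset of $C$ containing a solution is a solution (compare [12, Theorem 7]). In particular, a solution exists if and only if $C$ is one.

In that case start from $D=C$, visit each $t\in C$ once, and remove $t$ from $D$ if $D\setminus\{t\}$ is a solution. If $t$ is kept, then no subset of the current $D\setminus\{t\}$ is a solution. Since $D$ only shrinks, the final $D$ is minimal. ∎

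## 6 Concluding remarks

For an arbitrary FSA, the equivalence (4) describes all admissible transients and delays by two numbers per pair of states, and Lemma 1 computes these numbers. The main theorem of [12], its versions for finite output sequences and for a prescribed transient, and the bounds $|X|^2$ all follow from these two facts.

Our time comparisons concern worst-case bounds in the numbers of states and events. Eliminating unobservable transitions can make a sparse automaton dense, so on some inputs the pair graph has more edges than the concurrent composition. We do not know whether $\omega$-$(k_1,k_2)$-D-detectability can also be verified in cubic time.

## References

1. D. Chistikov and N. Rino. Intersecting dense automata. arXiv:2605.20421, 2026.
2. E. De Santis and M. D. Di Benedetto. Observability and diagnosability of finite state systems: a unifying framework. *Automatica*, 81:115–122, 2017. arXiv:1608.03195.
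3. S. Even. On information lossless automata of finite order. *IEEE Transactions on Electronic Computers*, EC-14(4):561–569, 1965.
4. J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
5. S. Jiang, Z. Huang, V. Chandra, and R. Kumar. A polynomial algorithm for testing diagnosability of discrete-event systems. *IEEE Transactions on Automatic Control*, 46(8):1318–1321, 2001.
6. A. B. Kahn. Topological sorting of large networks. *Communications of the ACM*, 5(11):558–562, 1962.
7. T. Masopust. Complexity of deciding detectability in discrete event systems. *Automatica*, 93:257–261, 2018.
8. S. Shu and F. Lin. Generalized detectability for discrete event systems. *Systems & Control Letters*, 60(5):310–317, 2011.
9. S. Shu and F. Lin. Delayed detectability of discrete event systems. *IEEE Transactions on Automatic Control*, 58(4):862–875, 2013.
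10. S. Shu, F. Lin, and H. Ying. Detectability of discrete event systems. *IEEE Transactions on Automatic Control*, 52(12):2356–2359, 2007.
11. X. Yin. Estimation and verification of partially-observed discrete-event systems. arXiv:1903.11413, 2019.
12. K. Zhang and A. Giua. Revisiting delayed strong detectability of discrete-event systems. arXiv:1910.13768, 2019.
13. K. Zhang and A. Giua. $K$-delayed strong detectability of discrete-event systems. In *Proceedings of the 58th IEEE Conference on Decision and Control*, 2019.
14. K. Zhang. A unified concurrent-composition method to state/event inference and concealment in discrete-event systems. arXiv:2111.02824, 2021.
15. K. Zhang. Polynomial-time verification and enforcement of delayed strong detectability for discrete-event systems. *IEEE Transactions on Automatic Control*, 68(1):510–515, 2023.
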